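# A Short Convergence Proof for Parameter Estimation in Seminorm Regularization with I-Divergence Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a seminorm $\|Lx\|$ over $x\ge 0$ under the I-divergence constraint $D(b,Hx)\le\tau$, where $b>0$. The bound $\tau$ lies strictly between the infimum of $D(b,H\cdot)$ over all nonnegative vectors and its infimum over the nonnegative vectors in the null space of $L$. Teuber, Steidl and Chan proved that the alternating direction method of multipliers, with exactly solved subproblems, converges to a minimizer, and that its inner discrepancy parameters converge to a parameter for which this minimizer also solves the penalized problem. We give a short, self-contained proof of their theorem. It rests on a formula which shows that the inner parameter is a continuous function of the point being projected. The relations between the constrained and the penalized problem, on which the original proof builds, become consequences of the theorem. The assumption that the null spaces of $H$ and $L$ intersect trivially is not needed.

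## 1 Introduction

A standard way to restore an image from data $b\in\mathbb R^n_{>0}$ with Poisson or multiplicative noise is to solve

$$
(P_{2,\lambda})\qquad \operatorname*{argmin}_{x\ge0}\ \{\|Lx\|+\lambda D(b,Hx)\},\qquad \lambda>0 .
$$

Here $D$ is the I-divergence, $H\in\mathbb R^{n,n}$ models the acquisition, $L\in\mathbb R^{m,n}$ is, e.g., a discrete gradient, and $\|\cdot\|$ is a norm on $\mathbb R^m$. The noise statistics suggest a value $\tau$ for the divergence rather than a value for $\lambda$, see [1]. This leads to the problem

$$
(P_{1,\tau})\qquad \operatorname*{argmin}_{x\ge0}\ \{\|Lx\|\quad\text{subject to}\quad D(b,Hx)\le\tau\}.
$$

Relations between such pairs of problems were studied in [3], and a numerical comparison for Poisson data can be found in [12].

Carlavan and Blanc-Féraud [2] solved problems of the second type by the alternating direction method of multipliers (ADMM). Each step requires a projection onto a level set of $D(b,\cdot)$, which is computed from a scalar discrepancy equation with solution $\lambda_k$. For Gaussian noise a related parameter update was analyzed in [11]. The main theorem of Teuber, Steidl and Chan [10, Theorem 4.2] states that, for $\tau$ in the range (1) below, the iterates and the parameters converge, that $\hat\lambda=\lim\lambda_k$ is positive, and that the limits solve $(P_{1,\tau})$, $(P_{2,\hat\lambda})$ and both dual problems.

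The proof in [10] obtains $\lambda_k$ by dividing by a component of a residual. It must therefore know beforehand that the constraint is active at every solution, which is a separate result [10, Theorem 3.2]. It also uses an existence lemma based on two orthogonal decompositions and on [3], the optimality systems of both problems, the subdifferential of the norm, and the general convergence theory of ADMM.

Our starting point is that the slack of the constraint can be added to the denominator. If $t$ is the projection of a point $a$ and $\gamma$ is the ADMM parameter, then the inner parameter equals

$$
\frac{\gamma\|a-t\|_2}{\|\nabla_t D(b,t)\|_2+\tau-D(b,t)} .
$$

This denominator never vanishes, whether the constraint is active or not. Hence the parameter is continuous in $a$ and converges together with the iterates. At the limit, the constrained and the penalized proximal step coincide, so a single subgradient inclusion applies to both problems and their duals. Positivity of $\hat\lambda$ follows by comparing the limit with $x=0$. We need no advance information on the activity of the constraint, no derivative of the discrepancy function and no subdifferential calculus. The convergence of the iterates is proved as well, and we quote only three textbook facts.

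Several ingredients are known. The optimality relation behind the above quotient is equation (25) in [10]. Computing level set projections by proximal mappings is classical, see [5] and the references therein. In our setting ADMM is Spingarn's method of partial inverses [8], cf. [4]. The estimate (8) below is the usual one for this method, see Mahey, Oualibouch and Tao [6] and, for Douglas–Rachford splitting, Svaiter [9]. Lemma 3.2 uses the perturbation argument of convex duality [7]. Our contribution is the continuity argument and the shorter route to the theorem which it opens.

Section 2 fixes the notation and treats the inner problem. Section 3 describes the primal and dual problems. In Section 4 we prove the convergence theorem and deduce the uniqueness of the regularization parameter. Section 5 contains conclusions.

## 2 Notation and the Inner Problem

### 2.1 Notation

Products, quotients, roots and inequalities of vectors are taken componentwise, and $1_n$ is the vector of ones. We fix $b>0$ and $\gamma>0$ and write

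$$
d(t):=D(b,t)=\begin{cases}\langle 1_n,\ b\log\frac bt-b+t\rangle&\text{if } t>0,\\ +\infty&\text{otherwise.}\end{cases}
$$

On $\mathbb R^n_{>0}$ the function $d$ is strictly convex and smooth with $\nabla d(t)=1_n-b/t$. Its $i$th summand is nonnegative, vanishes at $b_i$, and tends to $+\infty$ as $t_i\to0$ or $t_i\to\infty$. Thus $d$ is lower semi-continuous and, for $\tau>0$,

$$
C:=\{t\in\mathbb R^n: d(t)\le\tau\}
$$

is a nonempty, compact, convex subset of $\mathbb R^n_{>0}$. By $0\cdot d$ we mean the zero function on $\mathbb R^n$. With $\mathcal N(L)$ denoting the null space of $L$, the admissible range of $\tau$ is

$$
\tau_0<\tau<\tau_L,\qquad\text{where}\quad \tau_0:=\inf_{x\ge0}d(Hx),\quad \tau_L:=\inf_{x\ge0,\ x\in\mathcal N(L)}d(Hx). \tag{1}
$$

The value $\tau_L=+\infty$ is allowed. Note that (1) implies $\tau>0$.

The indicator function $\iota_S$ is $0$ on $S$ and $+\infty$ elsewhere. For a proper convex function $G$, the relation $p\in\partial G(y)$ means that $G(y')\ge G(y)+\langle p,y'-y\rangle$ for all $y'$, and $G^*(p):=\sup_y\{\langle p,y\rangle-G(y)\}$. Adding two subgradient inequalities gives

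$$
\langle y-y',p-p'\rangle\ge0\qquad\text{for } p\in\partial G(y),\ p'\in\partial G(y'). \tag{2}
$$

We use the following facts from [7, Theorems 31.5, 23.4 and 19.1]; for the continuity in (F1) see the discussion after Theorem 31.5.

- **(F1)** For proper, convex, lower semi-continuous $G$, the mapping $\operatorname{prox}_G(z):=\operatorname{argmin}_y\{G(y)+\frac\gamma2\|y-z\|_2^2\}$ is single-valued and continuous. Moreover, $y=\operatorname{prox}_G(z)$ if and only if $\gamma(z-y)\in\partial G(y)$.
- **(F2)** A proper convex function which is finite in a neighborhood of a point has a subgradient at this point.
- **(F3)** The image of $\mathbb R^n_{\ge0}$ under a linear mapping is closed.

### 2.2 Least Squares Problems and Their Discrepancy Parameter

For $a\in\mathbb R^n$ and $\mu>0$ let

$$
\hat t(a,\mu):=\tfrac12\Big(a-\mu+\sqrt{(a-\mu)^2+4\mu b}\Big).
$$

The inner step of the algorithm assigns to $a$ a vector $T(a)$ and a parameter $\Lambda(a)$. If $a\in C$, then $T(a):=a$ and $\Lambda(a):=0$. Otherwise $\Lambda(a)$ is the solution $\lambda>0$ of the discrepancy equation

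$$
d\big(\hat t(a,\lambda/\gamma)\big)=\tau, \tag{3}
$$

and $T(a):=\hat t(a,\Lambda(a)/\gamma)$.

**Lemma 2.1.** *Let $\tau>0$. For $a\notin C$, equation (3) has exactly one solution $\lambda>0$. The function $\Lambda$ is continuous on $\mathbb R^n$, and for all $a\in\mathbb R^n$,*

$$
T(a)=\operatorname{prox}_{\iota_C}(a)=\operatorname{prox}_{\Lambda(a)d}(a).
$$

**Proof.** 1. The vector $t=\hat t(a,\mu)$ is the positive root of $t^2-(a-\mu)t-\mu b=0$, i.e.,

$$
a-t=\mu(1_n-b/t)=\mu\nabla d(t).
$$

In particular, each $t_i$ lies between $a_i$ and $b_i$. As $\mu\to\infty$ we thus have $t-b=t(a-t)/\mu\to0$ and $d(t)\to0$. As $\mu\to0$ we have $t\to\max(a,0)$ and $d(t)\to d(a)$, also if $d(a)=+\infty$. For $a\notin C$ this limit exceeds $\tau$, so (3) has a solution by the intermediate value theorem.

2. Let $(t,\lambda)=(a,0)$ if $a\in C$. Otherwise let $\lambda>0$ be any solution of (3) and $t=\hat t(a,\lambda/\gamma)$. In both cases $t\in C$ and

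$$
\gamma(a-t)=\lambda\nabla d(t),\qquad \lambda(\tau-d(t))=0. \tag{4}
$$

By (F1) the first equation gives $t=\operatorname{prox}_{\lambda d}(a)$. For $s\in C$, convexity yields

$$
\gamma\langle a-t,s-t\rangle\le\lambda(d(s)-d(t))\le\lambda(\tau-d(t))=0,
$$

so that also $t=\operatorname{prox}_{\iota_C}(a)$. Now take norms in the first equation of (4) and add the second one:

$$
\lambda\,\big(\|\nabla d(t)\|_2+\tau-d(t)\big)=\gamma\|a-t\|_2 . \tag{5}
$$

The factor in parentheses is continuous in $t\in C$. It is positive, since $\tau-d(t)\ge0$ and $\nabla d$ vanishes only at $b$, where $\tau-d(b)=\tau>0$. As $t=\operatorname{prox}_{\iota_C}(a)$ is a continuous function of $a$, equation (5) determines $\lambda$ uniquely and as a continuous function of $a$. $\square$

## 3 The Primal and Dual Problems

We split vectors of $\mathbb R^n\times\mathbb R^m\times\mathbb R^n$ as $y=(y_1,y_2,y_3)$ and set

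$$
Ax:=(Hx,Lx,x),\qquad V:=\{Ax:x\in\mathbb R^n\},\qquad V^\perp=\{p:H^{\mathrm T}p_1+L^{\mathrm T}p_2+p_3=0\}.
$$

For $\tau>0$ and $\lambda\ge0$ consider the proper, convex, lower semi-continuous functions

$$
F(y):=\iota_C(y_1)+\|y_2\|+\iota_{\mathbb R^n_{\ge0}}(y_3),\qquad F_\lambda(y):=\lambda d(y_1)+\|y_2\|+\iota_{\mathbb R^n_{\ge0}}(y_3).
$$

Then $(P_{1,\tau})$ and $(P_{2,\lambda})$ ask for minimizers of $F(A\cdot)$ and $F_\lambda(A\cdot)$, respectively. Their duals are

$$
(D_{1,\tau})\quad\operatorname*{argmin}_{p\in V^\perp}F^*(p),\qquad\qquad (D_{2,\lambda})\quad\operatorname*{argmin}_{p\in V^\perp}F_\lambda^*(p).
$$

Writing out the conjugates block by block gives the form of these problems in [10, Section 4.1]. Since $F$ and $F_\lambda$ are separable and differ only in the first block, Lemma 2.1 shows that

$$
\operatorname{prox}_F(z)=\operatorname{prox}_{F_\lambda}(z)\qquad\text{for }\lambda=\Lambda(z_1). \tag{6}
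$$

The next lemma is the elementary direction of the optimality conditions.

**Lemma 3.1.** *Let $G$ be proper and convex, $\hat p\in V^\perp$ and $\hat p\in\partial G(A\hat x)$. Then $\hat x$ minimizes $G(A\cdot)$, and $\hat p$ minimizes $G^*$ on $V^\perp$.*

**Proof.** Since $\hat p\perp V$, the subgradient inequality reads $G(y)\ge G(A\hat x)+\langle\hat p,y\rangle$ for all $y$. Taking $y=Ax$ gives the first claim. The same inequality gives $G^*(\hat p)\le-G(A\hat x)$, whereas $G^*(p)\ge\langle p,A\hat x\rangle-G(A\hat x)=-G(A\hat x)$ for every $p\in V^\perp$. $\square$

We call $(y,q)\in V\times V^\perp$ a *stationary pair* if $\gamma q\in\partial F(y)$.

**Lemma 3.2.** *If $\tau>\tau_0$, then a stationary pair exists.*

**Proof.** Choose $\bar x\ge0$ with $d(H\bar x)<\tau$. After adding a small positive multiple of $1_n$ we may assume $\bar x>0$. Then $F$ is finite in a neighborhood of $A\bar x$.

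By (F3) the set $\{(Hx,Lx):x\ge0\}$ is closed. Its intersection with $C\times\{w:\|w\|\le\|L\bar x\|\}$ is nonempty and compact, so $\|w\|$ attains a minimum there. Hence $F$ has a minimizer $y$ on $V$.

The function $\phi(u):=\inf_{v\in V}F(v+u)$ is convex and nonnegative. It is finite near $0$, because $\phi(u)\le F(A\bar x+u)$. By (F2) there exists $p\in\partial\phi(0)$. Since $\phi$ is constant on the subspace $V$, we have $p\in V^\perp$. Finally,

$$
F(y+u)\ge\phi(u)\ge\phi(0)+\langle p,u\rangle=F(y)+\langle p,u\rangle\qquad\text{for all }u,
$$

so $(y,p/\gamma)$ is stationary. $\square$

## 4 ADMM with Parameter Estimation

### 4.1 Convergence of the Iterates and the Parameters

In the above notation, Algorithm I of [10] takes the following form.

**Algorithm I (ADMM for $(P_{1,\tau})$)**

Initialization: arbitrary $y^{(0)},q^{(0)}\in\mathbb R^{2n+m}$.

For $k=0,1,\dots$ compute

$$
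\begin{aligned}
x^{(k+1)}&=\operatorname*{argmin}_{x\in\mathbb R^n}\|q^{(k)}+Ax-y^{(k)}\|_2^2,\\
z^{(k+1)}&=q^{(k)}+Ax^{(k+1)},\\
y^{(k+1)}&=\operatorname{prox}_F(z^{(k+1)}),\qquad \lambda_{k+1}=\Lambda(z_1^{(k+1)}),\\
q^{(k+1)}&=z^{(k+1)}-y^{(k+1)}.
\end{aligned}
$$

The first step has a unique solution because $A$ is injective. By Lemma 2.1 we have $y_1^{(k+1)}=T(z_1^{(k+1)})$, which is the update used in [10]. The starting values there are $y^{(0)}=Ab$ and $q^{(0)}=0$.

**Theorem 4.1.** *Let $b>0$, $\gamma>0$, $H\in\mathbb R^{n,n}$, $L\in\mathbb R^{m,n}$ and $\tau_0<\tau<\tau_L$. Then the iterates $(x^{(k)},y^{(k)},q^{(k)},\lambda_k)$ of Algorithm I have a limit $(\hat x,\hat y,\hat q,\hat\lambda)$ with the following properties:*

*i) $\hat y=A\hat x$ and $\hat\lambda>0$.*

*ii) $\hat x$ solves $(P_{1,\tau})$ and $(P_{2,\hat\lambda})$.*

*iii) $\hat p:=\gamma\hat q$ solves $(D_{1,\tau})$ and $(D_{2,\hat\lambda})$.*

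**Proof.** 1. Let $P$ and $Q=I-P$ be the orthogonal projectors onto $V$ and $V^\perp$. The first step of the algorithm says that $Ax^{(k+1)}=P(y^{(k)}-q^{(k)})$. Therefore

$$
y^{(k+1)}+q^{(k+1)}=z^{(k+1)}=Py^{(k)}+Qq^{(k)}, \tag{7}
$$

and $\gamma q^{(k+1)}\in\partial F(y^{(k+1)})$ by (F1). Let $(y,q)$ be any stationary pair, which exists by Lemma 3.2, and put $e_k:=\|y^{(k)}-y\|_2^2+\|q^{(k)}-q\|_2^2$. Using (2), then (7), and then Pythagoras' theorem, we get

$$
\begin{aligned}
e_{k+1}&\le\|(y^{(k+1)}-y)+(q^{(k+1)}-q)\|_2^2\\
&=\|P(y^{(k)}-y)+Q(q^{(k)}-q)\|_2^2\\
&=e_k-\|Qy^{(k)}\|_2^2-\|Pq^{(k)}\|_2^2 .
\end{aligned}\tag{8}
$$

Hence $(y^{(k)},q^{(k)})$ is bounded, $Qy^{(k)}\to0$ and $Pq^{(k)}\to0$. So there is a cluster point $(\hat y,\hat q)\in V\times V^\perp$. Passing to the limit along a subsequence in $y^{(k)}=\operatorname{prox}_F(y^{(k)}+q^{(k)})$, $k\ge1$, gives

$$
\hat y=\operatorname{prox}_F(\hat y+\hat q), \tag{9}
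$$

i.e., $(\hat y,\hat q)$ is stationary. For this pair, $e_k$ is nonincreasing by (8) and has a subsequence tending to zero. Thus $(y^{(k)},q^{(k)})\to(\hat y,\hat q)$. It follows that $Ax^{(k+1)}=P(y^{(k)}-q^{(k)})\to\hat y$. The third block shows that $x^{(k)}\to\hat x:=\hat y_3$, and so $\hat y=A\hat x$.

2. By the continuity of $\Lambda$,

$$
\lambda_k=\Lambda(y_1^{(k)}+q_1^{(k)})\ \to\ \Lambda(\hat y_1+\hat q_1)=:\hat\lambda .
$$

By (6), equation (9) also holds with $F_{\hat\lambda}$ in place of $F$. Hence $\hat p\in V^\perp$ is a subgradient of both $F$ and $F_{\hat\lambda}$ at $A\hat x$, and Lemma 3.1 gives ii) and iii).

If $\hat\lambda$ were zero, then $\|L\hat x\|=F_0(A\hat x)\le F_0(0)=0$. Since $\hat x\ge0$ and $d(H\hat x)\le\tau$, this would imply $\tau_L\le\tau$, contrary to our assumption. $\square$

Theorem 4.1 contains [10, Theorem 4.2]. The further hypotheses made there, namely $\mathcal N(H)\cap\mathcal N(L)=\{0\}$ and $\mathcal N(L)\cap\operatorname{argmin}_{x\ge0}d(Hx)=\emptyset$, were not used. The second of them is implied by $\tau_0<\tau_L$.

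### 4.2 Relation between the Constrained and the Penalized Problem

The results [10, Theorems 3.2 iii) and 3.4] can now be read off from the limit. The formula in ii) below is that of [10, Lemma 3.3].

**Corollary 4.2.** *Under the assumptions of Theorem 4.1 the following holds.*

*i) The problems $(P_{1,\tau})$ and $(P_{2,\hat\lambda})$ have the same solutions. Each solution $x$ satisfies $Hx=H\hat x$, $\|Lx\|=\|L\hat x\|$ and $D(b,Hx)=\tau$.*

*ii) If a solution $x$ of $(P_{1,\tau})$ solves $(P_{2,\lambda})$ for some $\lambda>0$, then*

$$
\lambda=\hat\lambda=\frac{\|Lx\|}{\langle 1_n,b-Hx\rangle}.
$$

*In particular, $\hat\lambda$ depends neither on $\gamma$ nor on the initialization.*

**Proof.** i) Let $a:=\hat y_1+\hat q_1$. By (9) we have $H\hat x=T(a)$, and $\Lambda(a)=\hat\lambda>0$. So $d(H\hat x)=\tau$ by (4). Every solution $x$ of $(P_{1,\tau})$ therefore fulfills

$$
\|Lx\|+\hat\lambda d(Hx)\le\|L\hat x\|+\hat\lambda d(H\hat x)
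$$

and solves $(P_{2,\hat\lambda})$. Conversely, let $x$ solve $(P_{2,\hat\lambda})$. Then $Hx=H\hat x$, since otherwise the strict convexity of $d$ would give $(x+\hat x)/2$ a smaller objective value. Consequently $d(Hx)=\tau$ and $\|Lx\|=\|L\hat x\|$, so $x$ solves $(P_{1,\tau})$.

ii) The function $s\mapsto s\|Lx\|+\lambda d(sHx)$, $s>0$, is minimal at $s=1$. Differentiation gives $\|Lx\|=\lambda\langle1_n,b-Hx\rangle$. By i) the same equation holds for $\hat\lambda$. Its left-hand side is nonzero because $d(Hx)\le\tau<\tau_L$, and the claim follows. $\square$

## 5 Summary and Conclusions

For positive data and $\tau_0<\tau<\tau_L$ we have given a complete proof that Algorithm I solves the constrained problem and finds the regularization parameter of the equivalent penalized problem. The proof reduces to the identity (5), which makes the inner parameter continuous, and the classical estimate (8), which makes the iterates converge. Activity of the constraint and uniqueness of the parameter follow afterwards.

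Lemma 2.1 does not depend on the outer iteration. Hence, for any method which projects a convergent sequence of points onto $C$, the associated discrepancy parameters converge as well. We have not treated data with zero components or inexact solutions of the discrepancy equation.
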